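\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\cC{\mathcal C}\def\cH{\mathcal H}\def\cP{\mathcal P}\def\cS{\mathcal S}
\def\cW{\mathcal W}\def\cX{\mathcal X}\def\cZ{\mathcal Z}
\def\bD{\mathbb D}\def\bE{\mathbb E}\def\bG{\mathbb G}\def\bR{\mathbb R}
\def\pa{\mathrm{pa}}

\title{Minimax rates for learning hidden Markov models\\ with continuous states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the law of the observations of a hidden Markov model can be learned when the state ranges over $[0,1]^r$. The transition and emission kernels are both unknown, and are only assumed to be Lipschitz in the $1$-Wasserstein distance. No density, rank or identifiability condition is imposed. For $n$ independent sequences of $K\ge6$ scalar observations, we determine the minimax Wasserstein risk up to constants. It is $n^{-1/D}$, where $D=K$ if $K\le2r$ and $D=2r+2-2r/\lfloor K/2\rfloor$ otherwise. For a stationary contractive model seen along a single trajectory, the minimax risk in Ornstein's distance is $n^{-1/(2r+2)+o(1)}$. For $r\ge2$, the exponent $2r$ known for visible states must therefore be replaced by one that increases to $2r+2$. We also treat vector observations, and give an upper bound for every Bayesian network with hidden nodes.
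\end{abstract}

\section{Introduction}
Many generative models for sequences pass all the dependence between observations through a low-dimensional state that is never seen. One hopes that the dimension of this state, and not the length of the sequence, decides how much data is needed. A small example shows why the answer cannot be read off from the case of visible states.

Let $Z$ take values among the multiples of $\varepsilon$ in $[0,1]$, and let
\[
X=\begin{cases}
Z/\varepsilon \bmod 2,&\text{with probability }\varepsilon,\\
\text{a fair bit},&\text{with probability }1-\varepsilon.
\end{cases}
\]
The law of $X$ given $Z=z$ is $1$-Lipschitz in $z$ for the Wasserstein distance. Moving all the mass of $Z$ from even to odd multiples of $\varepsilon$ changes the law of $X$ by $\varepsilon$. One observation of $Z$ detects this change, whereas about $\varepsilon^{-2}$ observations of $X$ are needed.

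The example hides a single bit. A Lipschitz transition kernel on $[0,1]^r$ has about $\varepsilon^{-2r}$ bits at resolution $\varepsilon$. For $r\ge2$, that is also the number of samples that suffices when the states are visible, up to a logarithmic factor \cite{BBBW,BE}. The estimators behind this result group the data according to the value of the state, so they cannot be used when it is hidden. Can the extra factor $\varepsilon^{-2}$ apply to all these bits at once, even if the state is seen only through one real number per step? To our knowledge, the minimax rate was not known for any $r$. We show that the answer is yes for long sequences, and we find the exact loss at each length.

\subsection{Main contributions}
Consider $n$ independent sequences of $K$ observations in $[0,1]^q$, and put $k=\lfloor K/2\rfloor$. Theorems \ref{thm:upper} and \ref{thm:lower} show that the minimax Wasserstein risk is of order
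\begin{equation}\label{eq:D}
n^{-1/D},\qquad D:=\max\Big\{2r+2-\frac{2r}{qk},\ r+q\Big\},
\end{equation}
when $qk\ge\max\{r,3\}$ and either $q$ divides $r$ or $q\ge r+2$. There is no logarithmic gap. For all $r$ and $q$, the exponents in our upper and lower bounds tend to $\max\{2r+2,r+q\}$ as $K\to\infty$.

Theorem \ref{thm:stat} concerns a stationary model with $q\le r$, observed along one trajectory of length $n$. The minimax risk for the law of the whole process is $n^{-1/(2r+2)+o(1)}$.

Theorem \ref{thm:net} covers any directed acyclic graph with any set of hidden nodes. If a node and its parents have total dimension at most $w$, and the observed nodes have total dimension $m\ge3$, the risk is $O(n^{-1/(w+2-2w/m)})$. Hidden Markov models of even length attain this bound.

The lower bounds rest on a model that writes its past observations into the digits of its state, makes one unknown transition, and then reads the digits of the new state out again. Reading fine digits requires expansion, which a Lipschitz kernel can perform only with small probability. We arrange for a failed expansion to produce uniform digits, so the learner cannot tell which sequences carry information. For the matching upper bounds, we estimate the law separately at each resolution of the observations, using a different finite-state model at each resolution.

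\subsection{Related works}
We first discuss models in which all variables are seen, and then models with hidden states.

\subsubsection{Wasserstein estimation with visible variables}
On $[0,1]^m$ with $m\ge3$, the empirical measure has risk $O(n^{-1/m})$ \cite{Dud,FG}. In our problem this gives $n^{-1/(qK)}$. Backhoff, Bartl, Beiglb\"ock and Wiesel \cite{BBBW} obtained rates whose exponent does not depend on the length, for observed Markov chains with Lipschitz kernels. Minimax rates for a single kernel with observed input are given in \cite{PMK}.

The closest work is that of Bartl and Eckstein \cite{BE}. They consider fully observed Bayesian networks with Wasserstein-Lipschitz kernels, in which the parents of each node are pairwise adjacent. If node $i$ has dimension $d_i$ and its parents have total dimension $p_i$, their Theorem 1.3 gives the risk $O(n^{-1/d_{\rm loc}}\ln n)$ with $d_{\rm loc}=\max_i(p_i+\max\{2,d_i\})$. We keep their regularity assumption and allow hidden nodes. Our lower bounds show that their rate then fails by a polynomial factor.

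\subsubsection{Learning models with hidden states}
For finitely many states, guarantees are available through parameter counting \cite{AW}, spectral methods \cite{HKZ} and universal compression \cite{HJW}. Minimax rates for nonparametric emission densities, again with finitely many states, are obtained in \cite{DGL}. For continuous states, \cite{SBS} works under a finite-rank condition, and \cite{GLL} proves identifiability and consistency when the observation is the state plus independent noise.

Consistent estimation of a process in Ornstein's distance goes back to Ornstein and Weiss \cite{OW}. Rates for finite alphabets, under continuity conditions on the conditional probabilities given the past, appear in \cite{CT}.

Several classical ideas enter our proofs. We use Yatracos' minimum distance method \cite{Yat,DL} and Dudley's multiscale bound \cite{Dud}. Storing a stack in the digits of a real number, with gaps between the digits, is familiar from the work of Siegelmann and Sontag on recurrent networks \cite{SS}. Concealing a rare informative answer among uniform ones is Warner's randomized response \cite{Warner}.

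\subsection{Organization of the paper}
Section \ref{sec:results} defines the models, states the results and comments on them. Section \ref{sec:proofs} contains the proofs. Section \ref{sec:weak} lists what remains open.

\section*{Notations and terminologies}
\begin{itemize}
\item[$\circ$] Euclidean spaces carry the $\ell_1$-norm $|\cdot|$. We write $\cP(E)$ for the Borel probability measures on $E$, $\delta_x$ for a Dirac mass, and $\mu f=\int f\,d\mu$.
\item[$\circ$] $\cW$ is the $1$-Wasserstein distance. By duality, $\cW(\mu,\nu)$ is the maximum of $\mu f-\nu f$ over $1$-Lipschitz $f$. For finitely supported measures, $\|\mu-\nu\|_1=\sum_x|\mu(\{x\})-\nu(\{x\})|$.
\item[$\circ$] A kernel $P$ is $L$-Lipschitz if $\cW(P(\cdot|z),P(\cdot|z'))\le L|z-z'|$ for all $z,z'$.
\item[$\circ$] $A\lesssim B$ means $A\le CB$, where $C$ depends only on the parameters of the model class. $A\asymp B$ means $A\lesssim B\lesssim A$.
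\item[$\circ$] Estimators may be randomized. Optimal couplings are chosen measurably, as \cite[Corollary 5.22]{Vil} permits.
\end{itemize}

\section{Theoretical results}\label{sec:results}
After the setup in Section \ref{sec:setup}, we treat independent samples in Section \ref{sec:iid} and a single trajectory in Section \ref{sec:traj}. Section \ref{sec:comments} discusses the rates.

\subsection{Setup}\label{sec:setup}
Fix $L>0$. For a class $\cC\subset\cP([0,1]^m)$, the minimax risk from $n$ independent samples is
\[
R_n(\cC):=\inf_{\hat\mu}\sup_{\mu\in\cC}\bE\,\cW(\hat\mu,\mu).
\]

\begin{definition}[Network with hidden nodes]\label{def:net}
Let $G$ be a finite directed acyclic graph and $O$ a set of its nodes. Node $i$ carries a variable $Y_i\in[0,1]^{d_i}$, and its parents $\pa(i)$ have total dimension $p_i$. The variables are drawn in a topological order, $Y_i$ from a kernel $P_i(\cdot|Y_{\pa(i)})$. The class $\cC(G,O)$ consists of the laws of $(Y_i)_{i\in O}$ obtained when all the kernels are $L$-Lipschitz. The laws of the roots are arbitrary. We set
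\[
w:=\max_i\,(d_i+p_i),\qquad m:=\sum_{i\in O}d_i.
\]
\end{definition}

\begin{definition}[Hidden Markov model]\label{def:hmm}
Let $K\ge2$. The states $Z_1,\dots,Z_K\in[0,1]^r$ form a Markov chain with an arbitrary initial law and transitions $Z_{j+1}\sim P_j(\cdot|Z_j)$. Given the states, the observations $X_j\sim Q_j(\cdot|Z_j)$ are independent and take values in $[0,1]^q$. The class $\cH_K$ consists of the laws of $(X_1,\dots,X_K)$ obtained when all $P_j$ and $Q_j$ are $L$-Lipschitz. We set $k:=\lfloor K/2\rfloor$.
\end{definition}

The kernels are in general not identifiable. The target is always the law of what is observed.

\subsection{Results on independent samples}\label{sec:iid}
We begin with a bound valid for every graph, proved in Section \ref{sec:pfnet}. It improves on the rate of the empirical measure whenever $w<m$.

\begin{theorem}\label{thm:net}
If $m\ge3$, then $R_n(\cC(G,O))\lesssim n^{-1/(w+2-2w/m)}$.
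\end{theorem}

For hidden Markov models we have the next two results, proved in Sections \ref{sec:pfupper} and \ref{sec:pflower}. Recall the exponent $D$ from \eqref{eq:D}.

\begin{theorem}\label{thm:upper}
If $qk\ge3$, then $R_n(\cH_K)\lesssim n^{-1/D}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
The following hold for every $L>0$.
\begin{itemize}
\item[(i)] If an integer $q'\le q$ divides $r$ and $q'k\ge r$, then $R_n(\cH_K)\gtrsim n^{-1/(2r+2-2r/(q'k))}$.
\item[(ii)] If $q\ge r$, then $R_n(\cH_K)\gtrsim n^{-1/(r+q)}$.
\item[(iii)] If $q\lceil K/2\rceil\le r$, then $R_n(\cH_K)\gtrsim n^{-1/(qK)}$.
\end{itemize}
These bounds remain true when the model is known to be time-homogeneous and stationary.
\end{theorem}

\begin{corollary}\label{cor:sharp}
Suppose that $qk\ge\max\{r,3\}$, and that $q$ divides $r$ or $q\ge r+2$. Then $R_n(\cH_K)\asymp n^{-1/D}$. For $q=1$, every $r\ge1$ and every $K\ge6$,
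\[
R_n(\cH_K)\asymp\begin{cases}
n^{-1/K},&K\le2r,\\
n^{-1/(2r+2-2r/\lfloor K/2\rfloor)},&K>2r.
\end{cases}
\]
\end{corollary}

Indeed, if $q$ divides $r$ and $qk\ge r$, the first entry of the maximum in \eqref{eq:D} is at least $2r\ge r+q$, and part (i) applies with $q'=q$. If $q\ge r+2$, then $D=r+q$ and part (ii) applies. The case $K\le2r$ follows from part (iii) and the rate of the empirical measure.

\subsection{Results on a single trajectory}\label{sec:traj}
Fix $\lambda\in(0,1)$. A $\lambda$-Lipschitz transition kernel on $[0,1]^r$ acts as a contraction for $\cW$, so it has a unique invariant law.

\begin{definition}[Stationary model]
The class $\cS$ consists of the laws of $(X_j)_{j\ge1}$ in hidden Markov models with one $\lambda$-Lipschitz transition kernel $P$ and one $L$-Lipschitz emission kernel $Q$, started from the invariant law of $P$.
\end{definition}

For a process law $\mu$, let $\mu_T$ be the law of the first $T$ observations. The loss is Ornstein's distance, in the form given by Gray, Neuhoff and Shields \cite{GNS}:
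\[
\bar d(\mu,\nu):=\sup_{T\ge1}\frac1T\cW(\mu_T,\nu_T).
\]
It bounds the transport cost per time step at all horizons. Let $\bar R_n:=\inf_{\hat\mu}\sup_{\mu\in\cS}\bE\,\bar d(\hat\mu,\mu)$, where $\hat\mu$ is computed from one trajectory $X_1,\dots,X_n$. The next result is proved in Section \ref{sec:pfstat}.

\begin{theorem}\label{thm:stat}
Let $q\le r$. There is a constant $C$, depending only on $r,q,L,\lambda$, such that for all $n\ge16$,
\[
n^{-\frac1{2r+2}}\exp\big(-C\sqrt{\ln n\,\ln\ln n}\big)\ \le\ \bar R_n\ \le\ C\,n^{-\frac1{2r+2}}.
\]
\end{theorem}

\subsection{Comments on the convergence rate}\label{sec:comments}

\textbf{The cost of hiding the states.} If the states were revealed, \cite[Theorem 1.3]{BE} would give the exponent $r+\max\{2,r,q\}$, up to a logarithmic factor. For $q=1$ and $r\ge2$ this equals $2r$. Corollary \ref{cor:sharp} gives a strictly larger exponent as soon as $K\ge2r+2$. For $r=q=1$, the exponent is at most $3$ with visible states. With hidden states it is $10/3$ for $K=6$ and $7/2$ for $K=8$, and it tends to $4$. When $q\ge r+2$, the exponent $r+q$ of \cite{BE} is attained without seeing the states.

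\textbf{The role of the length.} Covering the kernels at accuracy $\varepsilon$ and selecting a member of the cover takes about $\varepsilon^{-2r-2}$ samples when $q\le r$. This standard argument gives the upper bound in Theorem \ref{thm:stat}. For fixed $K$ it is wasteful. To display $\varepsilon^{-r}$ states, $k$ observations must be read at resolution $h=\varepsilon^{r/(qk)}$. At that resolution, a Wasserstein error $\varepsilon$ corresponds to a total variation error $\varepsilon/h$. The sample size becomes $\varepsilon^{-2r}(h/\varepsilon)^2$, which is the first entry in \eqref{eq:D}.

\textbf{Mixing.} The hard models restart from a fixed law with probability at least $1/2$ at every step. The slow rates are thus not caused by slow mixing.

\textbf{What the estimator needs to know.} The estimators in Theorems \ref{thm:net} and \ref{thm:upper} can be chosen inside the model class. If this is not required, they do not use $L$; see Lemma \ref{lem:combine}. Theorem \ref{thm:upper} then also holds with $r$ unknown. On half of the sample, compute the empirical measure and the estimators for $r=1,\dots,qK$. Select among them with Lemma \ref{lem:select}, using empirical means on the other half. This multiplies the risk by a constant and adds $O(n^{-1/2})$. For $r>qK$ the empirical measure already has the stated rate.

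\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary notations and lemmas}
In Sections 3.1--3.3, $h$ ranges over $\{1,\frac12,\frac14,\dots\}$. Given $x\in[0,1]^m$, round each coordinate at random to one of the two adjacent multiples of $h$, independently and without changing its mean. Let $S_h\mu$ be the law of the result when $x\sim\mu$. The map $S_h$ is linear, and samples from $\mu$ can be turned into samples from $S_h\mu$.

\begin{lem}\label{lem:smooth}
For $\mu,\nu\in\cP([0,1]^m)$,
\[
h\|S_h\mu-S_h\nu\|_1\le2\,\cW(\mu,\nu)\qquad\text{and}\qquad
\cW(\mu,\nu)\le3m\sum_h h\|S_h\mu-S_h\nu\|_1.
\]
\end{lem}
\begin{proof}
For $m=1$, the map $x\mapsto S_h\delta_x$ is continuous and piecewise affine, with speed $2/h$ in $\|\cdot\|_1$. The $\ell_1$-distance between product measures is at most the sum of the distances between their factors. Hence $\|S_h\delta_x-S_h\delta_y\|_1\le2|x-y|/h$ for every $m$. Integrating against an optimal coupling gives the first inequality.

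Let $f$ be $1$-Lipschitz with $f(0)=0$. The function $f_h(x):=(S_h\delta_x)f$ is the piecewise multilinear interpolant of $f$ on the grid of mesh $h$, and $|f_h-f|\le mh$. Put $g_1=f_1$, and $g_h=f_h-f_{2h}$ for $h<1$. Then $|g_h|\le3mh$ and $f=\sum_hg_h$ uniformly. Each $g_h$ is multilinear on the cells of mesh $h$, so it equals its own interpolant. Therefore
\[
(\mu-\nu)g_h=(S_h\mu-S_h\nu)g_h\le3mh\|S_h\mu-S_h\nu\|_1.
\]
Sum over $h$ and take the supremum over $f$.
\end{proof}

For a class $\cC\subset\cP([0,1]^m)$, define the error at resolution $h$ by
\[
e(h):=h\,\inf_{\hat\pi}\sup_{\mu\in\cC}\bE\|\hat\pi-S_h\mu\|_1,
\]
where $\hat\pi$ is a probability vector on the grid, computed from $n$ samples of $\mu$. The grid has at most $(2/h)^m$ points. Using the empirical frequencies and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:trivial}
e(h)\lesssim\min\{h,\ h^{1-m/2}n^{-1/2}\}.
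\end{equation}

\begin{lem}\label{lem:combine}
$R_n(\cC)\lesssim n^{-1}+\sum_he(h)$.
\end{lem}
\begin{proof}
For each $h$, choose $\hat\pi_h$ within $1/n$ of the infimum above. Set $F(\nu):=\sum_hh\|S_h\nu-\hat\pi_h\|_1$. By Lemma \ref{lem:smooth} and dominated convergence, $F$ is continuous for $\cW$. Fix a dense sequence in $\cC$, and let $\hat\mu$ be its first member with $F(\hat\mu)<\inf_\cC F+1/n$. For $\mu\in\cC$, Lemma \ref{lem:smooth} gives
\[
\cW(\hat\mu,\mu)\le3m\,(F(\hat\mu)+F(\mu))\le3m\,(2F(\mu)+1/n).
\]
Finally, $\bE F(\mu)\le\sum_he(h)+2/n$. The same argument works if $F$ is minimized over all of $\cP([0,1]^m)$.
\end{proof}

We will bound $e(h)$ by counting parameters. The following combination of known results loses no logarithmic factor.

\begin{lem}\label{lem:poly}
Let $\{\pi_\theta:\theta\in\Theta\}$, with $\Theta\subset\bR^N$, be probability vectors on a finite set whose entries are polynomials of degree at most $\Delta$ in $\theta$. There is an estimator which, given $n$ samples from any law $\pi$ on this set, satisfies
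\[
\bE\|\hat\pi-\pi\|_1\le3\inf_\theta\|\pi_\theta-\pi\|_1+C_\Delta\sqrt{N/n}.
\]
\end{lem}
\begin{proof}
Let $\mathcal A$ be the class of sets $\{x:\pi_\theta(x)>\pi_{\theta'}(x)\}$, and let $\pi_n$ be the empirical measure. The minimum distance estimate satisfies
\[
\|\hat\pi-\pi\|_1\le3\inf_\theta\|\pi_\theta-\pi\|_1+4\sup_{A\in\mathcal A}|\pi_n(A)-\pi(A)|+3/n
\]
by \cite[Theorem 6.4]{DL}. If $\mathcal A$ has VC dimension at most $v\ge1$, the supremum has expectation at most $C\sqrt{v/n}$ \cite[Chapters 3 and 4]{DL}. By Warren's theorem \cite{Warren}, in the form of \cite[Corollary 2.1]{GJ}, $v\ge2N$ polynomials of degree at most $\Delta$ in $2N$ variables have at most $(8e\Delta v/(2N))^{2N}$ sign patterns, zeros included. Shattering $v$ points requires this number to be at least $2^v$, which forces $v\le C_\Delta N$.
\end{proof}

Lemmas \ref{lem:smooth} and \ref{lem:poly} have the following consequence. Suppose that every $\mu\in\cC$ is within $O(\eta)$, in $\cW$, of some $\mu'$ for which $S_h\mu'$ lies in a fixed polynomial family with $N$ parameters and bounded degree. Then
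\begin{equation}\label{eq:level}
e(h)\lesssim\eta+h\sqrt{N/n}.
\end{equation}

For $\eta\in(0,1]$, divide $[0,1]$ into $\lceil1/\eta\rceil$ equal intervals. Let $[y]_\eta$ replace each coordinate of $y$ by the midpoint of its interval. The next lemma is the usual bias estimate for treating a Lipschitz kernel as constant on small cells, as in \cite{BBBW,BCJ,BE}.

\begin{lem}\label{lem:freeze}
In Definition \ref{def:net}, replace each $P_i(\cdot|y)$ by $P_i(\cdot|[y]_\eta)$, and call the resulting variables $Y_i'$. The two networks can be coupled so that $\sum_i\bE|Y_i-Y_i'|\lesssim\eta$.
\end{lem}
\begin{proof}
In topological order, draw $(Y_i,Y_i')$ from an optimal coupling of $P_i(\cdot|Y_{\pa(i)})$ and $P_i(\cdot|[Y'_{\pa(i)}]_\eta)$. Then $\bE|Y_i-Y_i'|\le L\sum_{j\in\pa(i)}\bE|Y_j-Y_j'|+Lp_i\eta$, and the claim follows by induction.
\end{proof}

The last lemma is the minimum distance method with Lipschitz test functions.

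\begin{lem}\label{lem:select}
Let $\nu^1,\dots,\nu^M$ be laws on a cube, and let $f_{jl}$ be $1$-Lipschitz with $(\nu^j-\nu^l)f_{jl}=\cW(\nu^j,\nu^l)$. Given numbers $F_{jl}$, let $\hat\imath$ minimize $\Gamma(i):=\max_{j,l}|\nu^if_{jl}-F_{jl}|$. Then, for every law $\nu$,
\[
\cW(\nu^{\hat\imath},\nu)\le3\min_i\cW(\nu^i,\nu)+2\max_{j,l}|F_{jl}-\nu f_{jl}|.
\]
\end{lem}
\begin{proof}
For every $i$ we have $\cW(\nu^{\hat\imath},\nu^i)\le\Gamma(\hat\imath)+\Gamma(i)\le2\Gamma(i)$ and $\Gamma(i)\le\cW(\nu^i,\nu)+\max_{j,l}|F_{jl}-\nu f_{jl}|$. Apply the triangle inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:net}}\label{sec:pfnet}
\begin{proof}
With $Y_i'$ as in Lemma \ref{lem:freeze}, the variables $[Y_i']_\eta$ form a Bayesian network on finite sets. Its observed marginal $\mu'$ is within $O(\eta)$ of $\mu$. Its conditional probability tables have $O(\eta^{-w})$ entries in total. The entries of $\mu'$, and hence those of $S_h\mu'$, are polynomials in these numbers, of degree at most the number of nodes. Apply \eqref{eq:level} with $\eta=(h^2/n)^{1/(w+2)}$. Together with \eqref{eq:trivial}, this gives
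\[
e(h)\lesssim\min\big\{h^{1-m/2}n^{-1/2},\ (h^2/n)^{1/(w+2)}\big\}.
\]
Put $\varepsilon=n^{-1/(w+2-2w/m)}$. Both expressions equal $\varepsilon$ at $h_*=\varepsilon^{w/m}$. The first is a negative power of $h$ because $m\ge3$, and the second is a positive power. Use the first for $h\ge h_*$ and the second for $h<h_*$. The two geometric series give $\sum_he(h)\lesssim\varepsilon$, and Lemma \ref{lem:combine} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}
\begin{proof}
Put $a=qk\ge3$. Apply Lemma \ref{lem:freeze} to the hidden Markov model, and let $\mu'$ be the law of $(X_1',\dots,X_K')$. Then $\cW(\mu,\mu')\lesssim\eta$. Moreover, $S_h\mu'$ is the observation law of a finite hidden Markov model. Its states $[Z_j']_\eta$ take $O(\eta^{-r})$ values, and each observation takes $O(h^{-q})$ values. We parametrize this law in two ways.

First, the initial law and the transition and emission matrices have $O(\eta^{-2r}+\eta^{-r}h^{-q})$ entries. The law is a polynomial of degree $2K$ in them. With $\eta$ equal to the right-hand side below, \eqref{eq:level} gives
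\begin{equation}\label{eq:first}
e(h)\lesssim(h^2/n)^{\frac1{2r+2}}+(h^{2-q}/n)^{\frac1{r+2}}.
\end{equation}

Second, condition on the state at time $k+1$. The observations before, at and after that time form three independent blocks, the last of which may be empty. Each block has dimension at most $a$. So $S_h\mu'$ is a mixture of $O(\eta^{-r})$ products of three probability vectors of length $O(h^{-a})$. This is a polynomial family of degree at most $4$ with $O(\eta^{-r}h^{-a})$ parameters. In the same way,
\begin{equation}\label{eq:second}
e(h)\lesssim(h^{2-a}/n)^{\frac1{r+2}}.
\end{equation}
If the chosen $\eta$ exceeds $1$, then \eqref{eq:first} or \eqref{eq:second} follows from \eqref{eq:trivial} instead.

Combining \eqref{eq:trivial}, \eqref{eq:first} and \eqref{eq:second}, we get $e(h)\lesssim e_1(h)+e_2(h)$, where
\[
e_1(h):=\min\big\{(h^{2-a}/n)^{\frac1{r+2}},\ (h^2/n)^{\frac1{2r+2}}\big\},\qquad
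e_2(h):=\min\big\{h,\ (h^{2-q}/n)^{\frac1{r+2}}\big\}.
\]
Put $D_0=2r+2-2r/a$ and $\varepsilon=n^{-1/D_0}$. Both expressions in $e_1$ equal $\varepsilon$ at $h=\varepsilon^{r/a}$. Since $a\ge3$, they are powers of $h$ of opposite signs, so $\sum_he_1(h)\lesssim\varepsilon$. For $e_2$ there are two cases.
\begin{itemize}
\item If $q\ge3$, the two expressions are powers of opposite signs that meet at $h=n^{-1/(r+q)}$. Hence $\sum_he_2(h)\lesssim n^{-1/(r+q)}$.
\item If $q\le2$, then $e_2(h)\le\min\{h,n^{-1/(r+2)}\}$. Hence $\sum_he_2(h)\lesssim n^{-1/(r+2)}\ln(2n)\lesssim\varepsilon$, because $D_0>r+2$.
\end{itemize}
Lemma \ref{lem:combine} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}
We need two lemmas. The first shows that it suffices to build time-dependent models on finite sets. We keep track of the dependence on $K$ for use in Theorem \ref{thm:stat}. For Theorem \ref{thm:lower} alone, one may take $\lambda=1/2$.

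\begin{lem}\label{lem:reduce}
Let $2\le K_0\le K$, $h\in(0,1]$ and $\alpha\in(0,\frac12]$. Consider hidden Markov models of length $K_0$, indexed by $\theta\in\{-1,1\}^M$, with the following properties.
\begin{itemize}
\item[(a)] They share finite state sets $\cZ_1,\dots,\cZ_{K_0}\subset[0,1]^r$, and all their kernels are $3$-Lipschitz on these sets.
\item[(b)] They share a finite observation set $\cX\subset[0,1]^q$ whose points are at least $h$ apart.
\item[(c)] There are $2M$ distinct points $x_i,x_i'\in\cX^{K_0}$ such that the observation laws are
\[
\mu_\theta=\frac1{2M}\sum_{i=1}^M\big((1+\alpha\theta_i)\delta_{x_i}+(1-\alpha\theta_i)\delta_{x_i'}\big).
\]
\end{itemize}
If $8Kn\alpha^2\le M$, then
\[
\min\{R_n(\cH_K),\bar R_n\}\ge(c/K)^{K+3}\alpha h,
\]
where $c\in(0,1)$ depends only on $r,q,L,\lambda$. The bound on $R_n(\cH_K)$ uses only stationary time-homogeneous models.
\end{lem}

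\begin{proof}
\emph{Step 1: a homogeneous model.} For $j\le K_0$, let $\iota_j(z):=(z+(2j-2)\mathbf1)/(2K)$, where $\mathbf1$ is the all-ones vector. We use this map on both $[0,1]^r$ and $[0,1]^q$. Its images for different $j$ lie in the unit cube and are at least $1/(2K)$ apart. Let $\xi$ be the image of the initial law under $\iota_1$.

Define kernels $P^0,Q^0$ on $E:=\bigcup_j\iota_j(\cZ_j)$ as follows. At the point $\iota_j(z)$, the law $Q^0$ is the image of $Q_j(\cdot|z)$ under $\iota_j$. The law $P^0$ is the image of $P_j(\cdot|z)$ under $\iota_{j+1}$ if $j<K_0$, and is $\xi$ if $j=K_0$. Both kernels are $3$-Lipschitz on each $\iota_j(\cZ_j)$, and therefore $2K\max\{r,q\}$-Lipschitz on $E$.

We extend them by Whitney's theorem \cite[Chapter VI, Theorem 3]{Stein}. It provides weights $\varphi_z\ge0$ on $\bR^r$, $z\in E$, with $\sum_z\varphi_z=1$ and $\varphi_z(z)=1$, such that $\sum_zg(z)\varphi_z$ is $C_r\max\{\mathrm{Lip}(g),\sup|g|\}$-Lipschitz for every $g:E\to\bR$. The constant $C_r$ does not depend on $E$. Set $P^0(\cdot|y):=\sum_z\varphi_z(y)P^0(\cdot|z)$, and likewise for $Q^0$. Testing against $1$-Lipschitz functions that vanish at $0$ shows that both extensions are $C_1K$-Lipschitz, with $C_1$ depending only on $r,q$.

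Let $c_1:=\min\{\frac12,L/C_1,\lambda/C_1\}$ and $\kappa:=c_1/K$. Define
\[
P:=\kappa P^0+(1-\kappa)\xi,
\]
and let $Q$ be the image of $Q^0$ under $x\mapsto\kappa x$. Both kernels are $\min\{L,\lambda\}$-Lipschitz. The stationary observation law $\nu^\theta$ thus belongs to $\cS$, and $\nu_K^\theta\in\cH_K$.

This process has a simple description. A stationary Markov clock on $\{1,\dots,K_0\}$ advances from $j<K_0$ to $j+1$ with probability $\kappa$, and otherwise returns to $1$. At the first time step, and whenever the clock returns to $1$, an independent run of the finite model is drawn. When the clock shows $j$, the state is $\iota_j(Z_j)$ and the observation is $\kappa\iota_j(X_j)$, both taken from the current run. This defines a stationary hidden Markov model with kernels $P$ and $Q$, so its observation law is $\nu^\theta$. The law of the clock does not depend on $\theta$.

\emph{Step 2: neighbors are hard to distinguish.} In both sampling schemes, the data can be generated from the clocks and at most $Kn$ independent samples of $\mu_\theta$. If $\theta,\theta'$ differ in one coordinate, then
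\[
\mathrm{KL}(\mu_\theta\|\mu_{\theta'})=\frac\alpha M\ln\frac{1+\alpha}{1-\alpha}\le\frac{4\alpha^2}M.
\]
The divergence between the two laws of the data is therefore at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. As in Assouad's lemma \cite{Tsy}, it follows that for uniform $\theta$ any estimator $\hat\theta$ errs in each coordinate with probability at least $1/4$. Thus $\bE H(\hat\theta,\theta)\ge M/4$, where $H$ is the Hamming distance.

\emph{Step 3: separation.} All the laws $\nu^\theta_K$ are supported on one set whose points are at least $\kappa h/(2K)$ apart. The clock can be read from the observations. It shows $1,\dots,K_0$ in the first $K_0$ steps with probability at least $(1-\kappa)\kappa^{K_0-1}\ge\kappa^K$. Hence
\[
\|\nu^\theta_K-\nu^{\theta'}_K\|_1\ge\kappa^K\|\mu_\theta-\mu_{\theta'}\|_1=2\alpha\kappa^KH(\theta,\theta')/M,
\]
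and consequently
\[
K\,\bar d(\nu^\theta,\nu^{\theta'})\ge\cW(\nu^\theta_K,\nu^{\theta'}_K)\ge\frac{\kappa^{K+1}\alpha h}{2K}\cdot\frac{H(\theta,\theta')}M.
\]
Given an estimator, let $\hat\theta$ index a nearest member of the family. The loss is at least half the distance between the members $\hat\theta$ and $\theta$. By Step 2, both risks are at least $\kappa^{K+1}\alpha h/(16K^2)$. The claim follows with $c=c_1/4$.
\end{proof}

The second lemma is the main construction.

\begin{lem}\label{lem:register}
Let $r=\rho q$ with an integer $\rho\le k$. Let $B\ge2$ be even and put $b=2B$. There are models of length $K_0=2k$ that satisfy (a)--(c) of Lemma \ref{lem:reduce} with
\[
M=\tfrac12B^{2rk},\qquad h=\tfrac13b^{-\rho},\qquad\alpha=\tfrac12b^{-(k-\rho)}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: encoding.} A digit is an element of $\bD:=\{0,\dots,B-1\}^q$. A finite string $u$ of digits is encoded by $\langle u\rangle:=\sum_ib^{-i}u_i\in[0,1]^q$. For strings of equal length,
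\begin{equation}\label{eq:encode}
\frac13\sum_ib^{-i}|u_i-u_i'|\le|\langle u\rangle-\langle u'\rangle|\le\sum_ib^{-i}|u_i-u_i'|.
\end{equation}
It suffices to check the left inequality for $q=1$. If $i_0$ is the first index of disagreement, its term $T$ in the sum is at least $b^{-i_0}$. The later terms add up to $T'\le b^{-i_0}(B-1)/(b-1)\le T/2$. Hence $|\langle u\rangle-\langle u'\rangle|\ge T-T'\ge(T+T')/3$.

An observation is a string of $\rho$ digits, encoded in $[0,1]^q$. By \eqref{eq:encode}, property (b) holds with the stated $h$. A state is an array $u\in\bD^{k\times\rho}$, with rows numbered from the top. We place it in $[0,1]^r$ by encoding each of its $\rho$ columns. There are $N:=B^{rk}$ arrays. We will use the weighted distance
\[
d(u,u'):=\sum_{i=1}^k\sum_{l=1}^\rho b^{-i}|u_{il}-u_{il}'|
\]
on arrays, and the right-hand side of \eqref{eq:encode} on strings.

Pair each array $u$ with the array $\bar u$ obtained by switching the first coordinate of the bottom right digit $u_{k\rho}$ between $2t$ and $2t+1$, where $0\le t<B/2$. Then $d(u,\bar u)=b^{-k}$. Let $\sigma(v,u)\in\{-1,1\}$ be defined for all pairs of arrays, with $\sigma(v,\bar u)=-\sigma(v,u)$. Such a function is specified by $M=N^2/2$ free signs, which form $\theta$.

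\emph{Step 2: the model.} The state $Z_1$ is uniform. Below, ``fresh'' means uniform and independent of everything drawn so far.
\begin{itemize}
\item \emph{Writing.} For $1\le j\le k$, the observation $X_j$ is the top row of $Z_j$. For $j<k$, the array $Z_{j+1}$ is obtained by discarding the bottom row, moving the other rows down by one, and inserting a fresh top row.
\item \emph{The unknown transition.} Given $Z_k=v$, we have $Z_{k+1}=u$ with probability $N^{-1}(1+\frac12\sigma(v,u))$.
\item \emph{Reading rows.} For $k<j\le2k-\rho$, the observation $X_j$ is the top row of $Z_j$. An independent coin then shows success with probability $1/b$. On success, $Z_{j+1}$ is obtained by discarding the top row, moving the other rows up by one, and inserting a fresh bottom row. On failure, $Z_{j+1}$ is a fresh array.
\item \emph{Reading columns.} From time $2k-\rho+1$ on, the state does not change. For $l=1,\dots,\rho$, the observation $X_{2k-\rho+l}$ consists of the first $\rho$ entries of column $l$.
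\end{itemize}

\emph{Step 3: Lipschitz constants.} We check that every kernel is $1$-Lipschitz for the weighted distances. An emission sends a digit in row $i$ to a position with index at least $i$, so it does not increase distances. For the transitions, couple two copies by using the same coins and the same fresh digits. A writing step multiplies $d$ by at most $1/b$. A row-reading step multiplies $d$ by at most $b$ with probability $1/b$, and makes it zero otherwise.

For the unknown transition, every conditional law gives mass $2/N$ to each pair $\{u,\bar u\}$. Any two of these laws can therefore be coupled at cost at most $b^{-k}$. Distinct arrays $v,v'$ satisfy $d(v,v')\ge b^{-k}$, so this kernel is also $1$-Lipschitz. By \eqref{eq:encode}, property (a) follows.

\emph{Step 4: the observation law.} Write $V=Z_k$ and $U=Z_{k+1}$. The array $V$ is uniform, and its rows from top to bottom are $X_k,\dots,X_1$. We identify the first $k$ observations with $V$. The $k-\rho$ coins are independent of $(V,U)$, and we condition on their outcomes.

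If all the coins succeed, the last $k$ observations list rows $1,\dots,k-\rho$ of $U$, and then the remaining $\rho\times\rho$ block column by column. They equal $\Phi(U)$ for a fixed bijection $\Phi$ from arrays to $k$-tuples of observations.

If some coin fails, the last $k$ observations depend on $U$ only through its first $k-\rho\le k-1$ rows. The pairing leaves these rows unchanged, so given $V$ they are uniform whatever $\sigma$ is. The observations therefore have the same law as if $U$ were fresh. In that case they are uniform and independent of $V$, because all the digits involved are independent and uniform, and none is output twice.

All the coins succeed with probability $b^{-(k-\rho)}$. The probability of observing $(v,\Phi(u))$ is thus
\[
N^{-2}\Big(1+\tfrac12b^{-(k-\rho)}\sigma(v,u)\Big),
\]
which is property (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
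(i) Apply Lemma \ref{lem:register} with $q'$ in place of $q$, and pad the observations with zeros. Put $\rho=r/q'$ and $D'=2r+2-2\rho/k$. Let $B$ be the smallest even integer that is at least $y:=(4Kn)^{1/(kD')}$. Since $kD'=2rk+2(k-\rho)$,
\[
8Kn\alpha^2\le2KnB^{-2(k-\rho)}\le\tfrac12B^{2rk}=M.
\]
Also $b\le2(y+2)\le6y$ and $\alpha h=b^{-k}/6$. Lemma \ref{lem:reduce} now gives
\begin{equation}\label{eq:explicit}
\min\{R_n(\cH_K),\bar R_n\}\ge(c/K)^{K+3}\,6^{-k-1}\,(4Kn)^{-1/D'}.
\end{equation}

For (ii) and (iii), let $B$ be even and $\bG:=\{0,\frac1B,\dots,\frac{B-1}B\}$. Let $V$ be uniform on $\bG^s$. Given $V=v$, let $U=u\in\bG^{s'}$ with probability $B^{-s'}(1+\frac12\sigma(v,u))$. Here $\sigma(v,u)\in\{-1,1\}$ changes sign when the first coordinate of $u$ is switched between $2t/B$ and $(2t+1)/B$. As in Step 3 above, this kernel is $1$-Lipschitz. We embed $(V,U)$ in a hidden Markov model, padding with zeros where needed.
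\begin{itemize}
\item For (ii), take $s=r$, $s'=q$ and $K_0=2$. Set $Z_1=Z_2=V$, $X_1=V$ and $X_2=U$.
\item For (iii), take $s=qk$, $s'=q(K-k)$ and $K_0=K$, and note that $s,s'\le r$. The state is $V$ up to time $k$ and $U$ afterwards. The observations are the successive blocks of $q$ coordinates of $V$, and then of $U$.
\end{itemize}
In both cases, (a)--(c) hold with $h=1/B$, $\alpha=1/2$ and $M=B^{s+s'}/2$. Take the smallest even $B$ with $B^{s+s'}\ge4Kn$. Lemma \ref{lem:reduce} gives $R_n(\cH_K)\gtrsim n^{-1/(s+s')}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stat}}\label{sec:pfstat}
\begin{proof}
All constants in this proof depend only on $r,q,L,\lambda$.

For the lower bound, use \eqref{eq:explicit} with $q'=1$, $K=2k$ and $k\ge r$. Then $D'=2r+2-2r/k\ge2r$, so $1/D'\le1/(2r+2)+1/k$. It follows that
\[
\bar R_n\ge n^{-\frac1{2r+2}}\exp\Big(-Ck\ln(2k)-\frac{\ln n}k\Big).
\]
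Take $k=\max\{r,\lceil\sqrt{\ln n/\ln\ln n}\,\rceil\}$.

For the upper bound, put $\varepsilon=1/\lceil n^{1/(2r+2)}\rceil$. We proceed in three steps.

\emph{Step 1: a cover of $\cS$.} The grid of mesh $\varepsilon$ in $[0,1]^s$ has $N\le(2/\varepsilon)^s$ points. They can be ordered along a path with steps of length $\varepsilon$. Given a law on $[0,1]^s$, move its mass to the grid, at cost at most $s\varepsilon$. Then round the cumulative masses along the path down to multiples of $1/N$. This moves mass at most $1/N$ across each step, at total cost at most $\varepsilon$. At most $4^N$ laws can result.

To a Lipschitz kernel from $[0,1]^r$ to $[0,1]^s$, associate the list of these rounded laws at the grid points of $[0,1]^r$. There are $\exp(O(\varepsilon^{-r-s}))$ lists, and two kernels with the same list are uniformly $O(\varepsilon)$-close in $\cW$. Choose one admissible pair $(P,Q)$ for each pair of lists that occurs. Since $q\le r$, this gives laws $\mu^1,\dots,\mu^M\in\cS$ with $\ln(2M)\lesssim\varepsilon^{-2r}$.

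Suppose that two admissible pairs of kernels are uniformly within $\gamma$. Their invariant laws are then within $\gamma/(1-\lambda)$. Couple the initial states optimally, and then each transition and each emission. By induction, $\bE|Z_j-Z_j'|\le\gamma/(1-\lambda)$ for all $j$, and so $\bE|X_j-X_j'|\le\gamma+L\gamma/(1-\lambda)$. Hence $\min_i\bar d(\mu^i,\mu)\lesssim\varepsilon$ for every $\mu\in\cS$.

\emph{Step 2: selection.} We use the concentration argument for contractive chains of \cite{Marton,DGW}. Let $f$ be $1$-Lipschitz on $[0,1]^{qn}$, and reveal $(Z_1,X_1),\dots,(Z_n,X_n)$ in turn. Changing the value of $(Z_j,X_j)$ changes the conditional expectation of $f(X_1,\dots,X_n)$ by at most
\[
C_2:=q+Lr\sum_{i\ge1}\lambda^i,
\]
as one sees by coupling the two futures step by step. Hoeffding's lemma then gives
\[
\bE\exp\big(t(f(X_1,\dots,X_n)-\mu_nf)\big)\le\exp(nC_2^2t^2/8),\qquad t\in\bR.
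\]
Apply Lemma \ref{lem:select} to $\mu^1_n,\dots,\mu^M_n$ with $F_{jl}=f_{jl}(X_1,\dots,X_n)$, and put $\hat\mu=\mu^{\hat\imath}$. The maximal inequality for $M^2$ sub-Gaussian variables yields
\begin{equation}\label{eq:horizon}
\frac1n\bE\,\cW(\hat\mu_n,\mu_n)\lesssim\varepsilon+\sqrt{\frac{\ln(2M)}n}\lesssim n^{-\frac1{2r+2}}.
\end{equation}

\emph{Step 3: all horizons.} Given $\mu\in\cS$, run a second chain that restarts independently from the invariant law every $n$ steps. Between restarts, couple it optimally with the first chain. The observations differ by at most $Lr/(1-\lambda)$ per block in expectation. Hence $\cW(\mu_{Tn},\mu_n^{\otimes T})\le TLr/(1-\lambda)$.

For $\mu,\nu\in\cS$, split $Tn$ steps into $n$ blocks of length $T$. Stationarity gives $\cW(\mu_{Tn},\nu_{Tn})\ge n\,\cW(\mu_T,\nu_T)$. Since $\cW(\mu_n^{\otimes T},\nu_n^{\otimes T})\le T\,\cW(\mu_n,\nu_n)$, we obtain for every $T$
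\[
\frac{\cW(\mu_T,\nu_T)}T\le\frac{\cW(\mu_{Tn},\nu_{Tn})}{Tn}\le\frac{\cW(\mu_n,\nu_n)}n+\frac{2Lr}{(1-\lambda)n}.
\]
Taking $\nu=\hat\mu$ and using \eqref{eq:horizon} completes the proof.
\end{proof}

\section{Weakness and potential improvement}\label{sec:weak}

\textbf{Remaining dimensions.} For fixed $K$, our bounds need not match when $q=r+1$, or when $q<r$ does not divide $r$. For $k\ge\max\{r,3\}$, Theorem \ref{thm:lower} with $q'=1$ leaves a gap of at most $2r/k$ between the exponents. Theorem \ref{thm:upper} also omits the short sequences with $qk\le2$.

\textbf{The stationary problem.} Theorem \ref{thm:stat} determines the exponent, but leaves a subpolynomial gap. It does not determine the exponent for $q>r$.

\textbf{Other graphs.} Theorem \ref{thm:net} is attained by hidden Markov models with $K$ even, $q$ dividing $r$ and $qk\ge r$. It is not sharp for every graph, as the fully observed networks of \cite{BE} show. We do not know the exact exponent for latent trees in general.

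\textbf{Computation.} The estimators solve nonconvex minimum distance problems, and we do not claim that they can be computed efficiently.

\textbf{Stronger regularity.} The hard models have singular kernels. Smooth densities, or continuity in total variation, may reduce the cost of hiding the states.

\begin{thebibliography}{BBBW22}\small
\bibitem[AW92]{AW} N. Abe and M. K. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. \emph{Machine Learning}, 9, 1992.
\bibitem[BBBW22]{BBBW} J. Backhoff, D. Bartl, M. Beiglb\"ock and J. Wiesel. Estimating processes in adapted Wasserstein distance. \emph{Ann. Appl. Probab.}, 32, 2022.
\bibitem[BCJ24]{BCJ} C. B\'en\'ezet, Z. Cheng and S. Jaimungal. Learning conditional distributions on continuous spaces. arXiv:2406.09375, 2024.
\bibitem[BE25]{BE} D. Bartl and S. Eckstein. Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270, 2025; version of May 2026.
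\bibitem[CT10]{CT} I. Csisz\'ar and Z. Talata. On rate of convergence of statistical estimation of stationary ergodic processes. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
\bibitem[DGL16]{DGL} Y. De Castro, \'E. Gassiat and C. Lacour. Minimax adaptive estimation of nonparametric hidden Markov models. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem[DGW04]{DGW} H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.}, 32, 2004.
\bibitem[DL01]{DL} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[Dud69]{Dud} R. M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40, 1969.
\bibitem[FG15]{FG} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162, 2015.
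\bibitem[GJ95]{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem[GLL20]{GLL} \'E. Gassiat, S. Le Corff and L. Leh\'ericy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem[GNS75]{GNS} R. M. Gray, D. L. Neuhoff and P. C. Shields. A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Ann. Probab.}, 3, 1975.
\bibitem[HJW24]{HJW} Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. \emph{COLT}, 2024.
\bibitem[HKZ12]{HKZ} D. Hsu, S. M. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. \emph{J. Comput. System Sci.}, 78, 2012.
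\bibitem[Mar96]{Marton} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.}, 24, 1996.
\bibitem[OW90]{OW} D. S. Ornstein and B. Weiss. How sampling reveals a process. \emph{Ann. Probab.}, 18, 1990.
\bibitem[PMK26]{PMK} S. Park, K.-S. Moon and H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.
\bibitem[SBS+10]{SBS} L. Song, B. Boots, S. Siddiqi, G. Gordon and A. Smola. Hilbert space embeddings of hidden Markov models. \emph{ICML}, 2010.
\bibitem[SS95]{SS} H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.}, 50, 1995.
\bibitem[Ste70]{Stein} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem[Tsy09]{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
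\bibitem[Vil09]{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[War65]{Warner} S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. \emph{J. Amer. Statist. Assoc.}, 60, 1965.
\bibitem[War68]{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem[Yat85]{Yat} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13, 1985.
\end{thebibliography}

\end{document}
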